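# A SHORT PROOF OF LOCAL QUADRATIC CONVERGENCE FOR THE HÜPER–HELMKE ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm of Hüper and Helmke for a real symmetric pair $(A,B)$, $B>0$, alternates a step towards the minimum of $\|(A-\mu B)y\|$ on the unit sphere with a Rayleigh quotient update of the shift $\mu$. We prove their convergence theorem without taking a derivative: if the inner step is quadratically fast, uniformly for shifts near the limit, then a convergent run converges quadratically. This hypothesis follows from those used in the original proof and, like them, forces the limit eigenvalue to be simple. At multiple eigenvalues we obtain quadratic convergence to the eigenspace for exact inner minimization and for two classes of inexact steps.

## 1. INTRODUCTION

This note gives an elementary proof of the main result of [1], its Theorem 4.1. The original proof differentiates the iteration map and applies Taylor's formula. It needs that map to be smooth, and for one inner method, Sort-Jacobi, it refers this point to an implicit function argument given elsewhere.

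We compare values of the cost function instead. A minimizer for a slightly wrong shift has a residual no larger than that of the true eigenvector, and so it lies close to that eigenvector. Since the error of the shift is of second order, the inner method aims at a target that is correct to second order. The triangle inequality finishes the proof.

Both ingredients are known. The accuracy of the Rayleigh quotient is classical, cf. [2]. The comparison of residuals comes from the theory of refined Ritz vectors, cf. [3] and [4]. Our contribution is to combine them so that the inner step need not be smooth, or even continuous. The closest other work we know of is [5], where a related iteration for the standard eigenvalue problem is shown to converge quadratically when the singular vectors are exact, and where inexact vectors are also considered. No result of these papers is assumed below.

## 2. TWO ESTIMATES FOR THE COST FUNCTION

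Let $A,B\in\mathbb R^{n\times n}$ be symmetric with $B>0$. Norms are Euclidean or spectral, and a prime denotes transposition. For $y\in S^{n-1}$ and $\mu\in\mathbb R$ put

$$
f(y,\mu)=\|(A-\mu B)y\|^2,\qquad r(y)=\frac{y'Ay}{y'By}.
$$

Let $V(\mu)$ be the set of minimizers of $f(\cdot,\mu)$ on $S^{n-1}$. It is nonempty and invariant under change of sign.

Fix a generalized eigenvalue $\lambda$, of any multiplicity, and put $M=A-\lambda B$. Then $V(\lambda)=S^{n-1}\cap\ker M$. We write $d(y)$ for the distance from $y$ to $V(\lambda)$.

**Lemma 2.1** *With constants depending only on $A$, $B$ and $\lambda$,*

(a) *$r(y)-\lambda=O(d(y)^2)$ for all $y\in S^{n-1}$,*

(b) *$d(v)=O(|\mu-\lambda|)$ for all $\mu\in\mathbb R$ and $v\in V(\mu)$.*

**Proof.** (a) Let $u\in V(\lambda)$ be nearest to $y$. Since $M$ is symmetric and $Mu=0$,

$$
r(y)-\lambda=\frac{(y-u)'M(y-u)}{y'By},
$$

and the denominator is at least the smallest eigenvalue of $B$.

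(b) Split a unit vector as $y=p+q$ with $p\in\ker M$ and $q\perp\ker M$. Then $d(y)^2=2-2\|p\|\le2\|q\|^2$. Since $M$ is injective on $(\ker M)^\perp$, this gives

$$
d(y)=O(\|My\|).\tag{1}
$$

Now compare the minimizer $v$ with any $u\in V(\lambda)$. With $\delta=\|B\|\,|\mu-\lambda|$,

$$
\|Mv\|\le\|(A-\mu B)v\|+\delta\le\|(A-\mu B)u\|+\delta\le2\delta.\qquad\square
$$

## 3. THE OPTIMIZATION PROCEDURE

For each shift $\mu$ let $s_\mu:S^{n-1}\to S^{n-1}$ be an inner method for minimizing $f(\cdot,\mu)$. From any $x_0\in S^{n-1}$ the algorithm computes

$$
\lambda_k=r(x_k),\qquad x_{k+1}=s_{\lambda_k}(x_k).\tag{2}
$$

In [1] the inner method is required to be quadratically fast, but the term is not defined. We use the usual definition, with constants that are locally uniform in the shift. The method is *quadratically fast at an eigenpair* $(x,\lambda)$ if there are $C,\varepsilon>0$ such that

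$$
\|s_\mu(y)-v\|\le C\|y-v\|^2\tag{3}
$$

whenever $|\mu-\lambda|<\varepsilon$, $v\in V(\mu)$, and the unit vectors $y,v$ lie within $\varepsilon$ of $x$.

This asks no more than the proof in [1] does. There $s_\mu(y)$ is treated as smooth in $(y,\mu)$, and the minimizers are fixed points of $s_\mu$ at which its derivative vanishes. Then (3) holds, with $C$ given by a local bound on the second derivative. Some uniformity in $\mu$ is indispensable, as Section 5 shows.

If a single step satisfies (3), then after shrinking $\varepsilon$ further steps only bring the iterate closer to $v$. So (3) also holds for any number of steps, and for the inner iteration run to its limit. Both alternatives of [1], one step or a whole algorithm, are therefore covered.

## 4. CONVERGENCE PROPERTIES

The following is Theorem 4.1 of [1]. In this section $O$-terms refer to $k\to\infty$.

**Theorem 4.1** *Let $A,B$ be real symmetric with $B>0$. Suppose that the sequence (2) converges to $(x,\lambda)$, where $Ax=\lambda Bx$, and that the inner method is quadratically fast at $(x,\lambda)$ in the sense of (3). Then, with $e_k=\|x_k-x\|$,*

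$$
e_{k+1}=O(e_k^2),\qquad \lambda_{k+1}-\lambda=O(e_k^4).
$$

*In particular, $(x_k,\lambda_k)$ converges quadratically.*

**Proof.** If $y\in V(\lambda)$ is near $x$, then (3) with $v=y$ gives $s_\lambda(y)=y$, and (3) with $v=x$ then gives $\|y-x\|\le C\|y-x\|^2$. So $x$ is isolated in the sphere $V(\lambda)$, that is, $V(\lambda)=\{\pm x\}$.

By Lemma 2.1(a), $\lambda_k-\lambda=O(e_k^2)$. By Lemma 2.1(b) and a choice of sign, there is $v_k\in V(\lambda_k)$ with $\|v_k-x\|=O(e_k^2)$. Hence $\|x_k-v_k\|=O(e_k)$, and for large $k$ inequality (3) yields

$$
e_{k+1}\le C\|x_k-v_k\|^2+\|v_k-x\|=O(e_k^2).
$$

Finally, $\lambda_{k+1}-\lambda=O(e_{k+1}^2)=O(e_k^4)$. $\square$

This completes the proof of the main theorem. Its first paragraph shows that (3), and hence the smooth setting of [1], can hold only at a simple eigenvalue. The next result covers every multiplicity, under two other readings of "quadratically fast". Put $m(\mu)=\min_{y\in S^{n-1}}f(y,\mu)$.

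**Theorem 4.2** *Let the sequence (2) converge to an eigenpair $(x,\lambda)$, with $\lambda$ of any multiplicity. Suppose that, for some $C\ge0$, one of the following conditions holds throughout a neighborhood of $(x,\lambda)$:*

(a) *$f(s_\mu(y),\mu)-m(\mu)\le C\,\big(f(y,\mu)-m(\mu)\big)^2$;*

(b) *$d(s_\lambda(y))\le C\,d(y)^2$ and $\|s_\mu(y)-s_\lambda(y)\|\le C|\mu-\lambda|$.*

*Then, with $d_k=d(x_k)$,*

$$
d_{k+1}=O(d_k^2),\qquad\lambda_{k+1}-\lambda=O(d_k^4).
$$

*If moreover $\lambda$ is simple, or $\|x_{k+1}-x_k\|=O(d_k)$, then also $\|x_{k+1}-x\|=O(\|x_k-x\|^2)$.*

**Proof.** By Lemma 2.1(a), $\lambda_k-\lambda=O(d_k^2)$. Under (b) we get at once

$$
d_{k+1}\le Cd_k^2+C|\lambda_k-\lambda|=O(d_k^2).\tag{4}
$$

Under (a) we use that $\sqrt{f(y,\lambda_k)}=\|My\|+O(d_k^2)$, uniformly in $y\in S^{n-1}$. Taking $y=x$ gives $m(\lambda_k)=O(d_k^4)$. Taking $y=x_k$ gives $f(x_k,\lambda_k)=O(d_k^2)$. Thus

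$$
f(x_{k+1},\lambda_k)\le m(\lambda_k)+Cf(x_k,\lambda_k)^2=O(d_k^4).
$$

Taking $y=x_{k+1}$ now gives $\|Mx_{k+1}\|=O(d_k^2)$, and $d_{k+1}=O(d_k^2)$ follows from (1). In both cases $\lambda_{k+1}-\lambda=O(d_{k+1}^2)=O(d_k^4)$.

If $\lambda$ is simple, then $\|x_k-x\|=d_k$ for large $k$. If instead $\|x_{k+1}-x_k\|=O(d_k)$, we sum the steps from $k$ on. Since eventually $d_{j+1}\le d_j/2$, this gives $\|x_k-x\|=O(d_k)$. Either way the last claim follows from $d_k\le\|x_k-x\|$. $\square$

Condition (a) says that the values converge quadratically to the minimum. With $C=0$ it covers exact minimization, $x_{k+1}\in V(\lambda_k)$, which is the procedure of Section 3 of [1].

## 5. DISCUSSION

The proof of Theorem 4.1 uses one algebraic identity and a few norm inequalities. It needs neither the chain rule, nor the implicit function theorem, nor any smoothness of the inner step. If smoothness is granted as in [1], even less is needed. Suppose that $s_\lambda$ fixes the minimizers and has zero derivative at $x$, at the limit shift alone. Then $\lambda$ is simple and condition (b) of Theorem 4.2 holds, so the argument reduces to Lemma 2.1(a) and the single line (4).

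The statement in [1] mentions neither uniformity nor multiplicity. Two examples show that both need attention.

*Uniformity cannot simply be dropped.* Take $A=\operatorname{diag}(0,1)$, $B=I$ and $y=(\cos\theta,\sin\theta)'$ with $-\pi<\theta\le\pi$. Let $s_\mu$ halve $\theta$ if $0<\mu<1/2$ and $\sin^2\theta\ge\mu$, and let it return a nearest minimizer otherwise. For each fixed $\mu$ this method terminates from every starting point, and it does so in one step from points near a minimizer. But $\lambda_k=\sin^2\theta_k$, so (2) with $\theta_0=\pi/6$ gives $\theta_{k+1}=\theta_k/2$. The convergence is only linear.

*At a multiple eigenvalue the limit point may be approached slowly.* Take $A=\operatorname{diag}(0,0,1)$ and $B=I$. Then $V(0)$ is a circle on which $r=0$, and every sequence on this circle is a run with exact minimization. Such a sequence can converge arbitrarily slowly. This is why Theorem 4.2 measures the distance to the eigenspace.

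We have not used Theorem 2.1 of [1], which asserts that every critical point of $f$ is a zero. That assertion is false as stated. For $A=\operatorname{diag}(1,-1)$ and $B=I$ one has $f=1+\mu^2-2\mu\cos2\theta$, and $(\theta,\mu)=(\pi/4,0)$ is critical with value $1$.

As in [1], the speed of the inner method is a hypothesis, and we do not verify it for Sort-Jacobi. We make no claim about global convergence.
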